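\documentclass[authoryear,a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SK}{\mathcal{S}_K}
\newcommand{\Ld}{\mathcal{L}_\delta}
\newcommand{\Cd}{\mathcal{C}_\delta}
\newcommand{\Rd}{\mathcal{R}_\delta}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}
\title{Truthful and Fair Cake-Cutting without Lotteries:\\
Single-Peaked and Piecewise Linear Preferences of Known Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a deterministic mechanism that is truthful, is envy-free and allocates the whole cake, for any number of agents with single-peaked (triangular) densities whose slopes have a known bound. It extends to continuous piecewise linear densities, and to piecewise constant ones, whose pieces have a known minimum length. In the piecewise linear case, if the changes of slope also have known upper and lower bounds, then every mechanism that is truthful in expectation can be made deterministic and exactly truthful. The conversion preserves envy-freeness and proportionality and costs arbitrarily little utility. On that domain we obtain a truthful and proportional mechanism that guarantees each agent almost a third of her utility in the Nash allocation. In contrast, with two agents and arbitrary smooth single-peaked densities, no deterministic mechanism is truthful and proportional.
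\end{abstract}
\end{frontmatter}

\section{Introduction}

Cake-cutting asks how $n$ agents should share a divisible good, such as a strip of land, whose parts they value differently \citep{steinhaus}. The task is much simpler when preferences are single-peaked, in the sense that each agent's value density is a triangle centred at her favourite location. \citet{ww} then find an envy-free allocation with $2n$ queries. \citet{bko} show that this procedure can lose a fraction $\frac{n-1}{n}$ of the attainable welfare, and propose better ones for triangles with a common slope.\footnote{\citet{br} study fairness and efficiency under monotone likelihood ratios, a closely related assumption.} These guarantees presume that agents answer honestly. Elsewhere in economics, the main attraction of single-peakedness is that it allows honesty to be made a dominant strategy \citep{moulin,sprumont}. We ask whether it does the same in cake-cutting.

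For general preferences, the answer is negative. \citet{clpp} asked for a deterministic, truthful and envy-free mechanism for piecewise constant densities, and \citet{bst} proved that with two agents even proportionality is unattainable. The positive results that we know of concern two special domains. One consists of piecewise uniform densities, which take a single positive value \citep{clpp,bhs}. The other consists of monotone piecewise constant densities \citep{bst}. Beyond these, truthfulness and fairness have been reconciled through lotteries \citep{mt,clpp}, so that the incentives hold only in expectation.

In this paper, we construct a deterministic, truthful and envy-free mechanism for any number of agents with single-peaked preferences whose slopes are at most a known number $K$ (Proposition~\ref{prop:rings}). It discards nothing and needs the same $2n$ queries as the Wang--Wu procedure. The construction also applies to continuous piecewise linear densities, and to piecewise constant ones, whose pieces have a known minimum length. Thus the question of \citet{clpp} has a positive answer as soon as the designer knows any positive lower bound on that length, even though the breakpoints remain private real numbers.

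We then show that lotteries are dispensable quite generally. Consider continuous piecewise linear densities with a known minimum piece length and known upper and lower bounds on the changes of slope. On this domain, \emph{every} mechanism that is truthful in expectation can be replaced by a deterministic and exactly truthful one. Envy-freeness and proportionality are preserved exactly, and the loss of utility is arbitrarily small (Proposition~\ref{prop:derand}).\footnote{\citet{chls} obtain an equivalence between stochastic and deterministic mechanisms under Bayesian incentive compatibility, using atomless type distributions. Our result concerns dominant strategies and involves no prior.} The shape of the densities matters: with two agents, truthfulness and proportionality are incompatible on every smooth neighbourhood of a positive smooth density, and hence for smooth single-peaked densities (Proposition~\ref{prop:smooth}).

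Finally, we return to welfare. Pareto optimality is incompatible with truthfulness and proportionality, even with a common slope (Proposition~\ref{prop:po}). On the domain of Proposition~\ref{prop:derand}, however, a deterministic, truthful and proportional mechanism guarantees each agent almost a third of her utility in the Nash allocation (Proposition~\ref{prop:nash}, Table~\ref{tab:summary}). The corresponding guarantee of the Wang--Wu procedure is $1/n$. The closest earlier result is the partial allocation mechanism of \citet{cgg}, which guarantees a fraction $1/e$. That mechanism discards resources and is not proportional, and its adaptation to a cake by \citet{btwy} is truthful only when randomized.

\section{Model}

A set of agents $N=\{1,\dots,n\}$, with $n\ge2$, divides the cake $[0,1]$. A \emph{piece} is a finite union of intervals; we ignore single points. Agent $i$ has a density $v_i\ge0$ with $\int_0^1v_i=1$, and values a piece $P$ at $V_i(P)\coloneqq\int_Pv_i$. We write $\ip{f}{g}\coloneqq\int_0^1fg$ and $\|f\|^2\coloneqq\ip{f}{f}$.

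An \emph{allocation} $X=(X_1,\dots,X_n)$ partitions the whole cake into pieces. It is \emph{envy-free} (EF) if $V_i(X_i)\ge V_i(X_j)$ for all $i,j$, and \emph{proportional} if $V_i(X_i)\ge1/n$ for all $i$. Since nothing is discarded, the first property implies the second. It is \emph{Pareto optimal} if no allocation is better for one agent and at least as good for all.

As in \citet{bko}, a density is \emph{single-peaked} if $v_i(x)=\max\{0,v_i(p_i)-k_i|x-p_i|\}$ for a peak $p_i\in[0,1]$ and a slope $k_i>0$. The ends of the cake may truncate the triangle. A \emph{kink} of a continuous piecewise linear density $v$ is a point $b\in(0,1)$ whose \emph{size} $\kappa\coloneqq v'(b+)-v'(b-)$ is not zero. The kink is convex if $\kappa>0$ and concave if $\kappa<0$. For $K,\delta>0$ known to the designer, we consider four domains.
\begin{itemize}[leftmargin=1cm]
\item[$\SK$:] Single-peaked densities with slope at most $K$.
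\item[$\Ld$:] Continuous piecewise linear densities in which any convex kink and any concave kink are at least $\delta$ apart.
\item[$\Cd$:] Piecewise constant densities in which any upward jump and any downward jump are at least $\delta$ apart.
\item[$\Rd$:] Continuous piecewise linear densities whose maximal linear pieces have length at least $\delta$, and whose kinks satisfy $\delta\le|\kappa|\le1/\delta$.
\end{itemize}
A triangle with slope $k$ and area at least $1$ has half-width at least $1/\sqrt k$. Hence $\SK\subseteq\Ld$ for $\delta\le1/\sqrt K$. Every continuous piecewise linear density belongs to $\Rd$ for small $\delta$. A single-peaked density belongs to $\Rd$ if $\delta\le k_i\le1/(2\delta)$ and its kinks lie in $[\delta,1-\delta]$.

A \emph{mechanism} on a domain $\mathcal D$ assigns an allocation $X(v)$ to each profile of reports $v\in\mathcal D^n$; it is therefore deterministic. It is \emph{truthful} if
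\[
\int_{X_i(s,v_{-i})}s\ \ge\ \int_{X_i(v)}s\qquad\text{for all } i\in N,\ v\in\mathcal D^n,\ s\in\mathcal D .
\]
It is envy-free, proportional or Pareto optimal if all of its allocations are. Two cut queries identify a single-peaked density \citep[Algorithm~1]{ww}, so any mechanism on single-peaked densities can be run with $2n$ Robertson--Webb queries.\footnote{Agents answer privately, and answers that fit no density in the domain are replaced by a default report.}

A \emph{fractional allocation} consists of measurable functions $y_1,\dots,y_n\ge0$ on the cake with $\sum_iy_i=1$. Agent $i$ values $y_j$ at $\ip{v_i}{y_j}$. Fractional mechanisms and their properties are defined as above. A lottery over allocations gives a fractional allocation, in which $y_i(x)$ is the probability that $i$ receives the point $x$. In this way, a randomized mechanism that is truthful in expectation gives a truthful fractional mechanism.

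\section{Results}

The Wang--Wu procedure cuts the cake at all reported peaks and endpoints. It divides each resulting interval into $2n$ equal parts and gives parts $i$ and $2n+1-i$ to agent $i$. The modified Wang--Wu mechanism (MWW) of \citet{bko} does the same among the agents who value the interval. Both can be manipulated. Let $n=2$, let $v_1(x)=2-2x$, and let $v_2$ be the triangle with base $[0,1]$. Agent~2 obtains $1/2$ by being honest. If she copies the report of agent~1, she receives $[\frac14,\frac34]$, which is worth $3/4$ to her.

The example exploits the fact that an agent with a concave density prefers the middle of an interval to its ends. The same fact can be used to deter lies. Let $R$ be a piece of positive length and let $\lambda\in(0,1]$. A function $z\colon R\to[0,1]$ is a \emph{$\lambda$-share} of $R$ if $\int_Rz\ell=\lambda\int_R\ell$ for every affine function $\ell$. We identify subsets with their indicator functions. So a subset is a $\lambda$-share if it has length $\lambda|R|$ and the same centre of mass as $R$.

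There is always a $\lambda$-share of the form $R\cap[a,b]$, which we call \emph{inner}. Indeed, slide $[a,b]$ from left to right while keeping $|R\cap[a,b]|=\lambda|R|$. The centre of mass moves continuously from one side of the centre of $R$ to the other. An \emph{outer} $\lambda$-share is the complement in $R$ of an inner $(1-\lambda)$-share, or $R$ itself if $\lambda=1$.

\begin{lemma}\label{lem:convex}
Let $f$ be convex on a closed interval that contains all the sets below.
\begin{enumerate}[label=(\alph*)]
\item If $A$ is an inner, $z$ an arbitrary and $B$ an outer $\lambda$-share of $R$, then $\int_Af\le\int_Rzf\le\int_Bf$. In particular, $\int_Af\le\lambda\int_Rf\le\int_Bf$.
\item If $A\subseteq[a,b]$, $B$ lies outside $(a,b)$, and the two pieces have the same length and centre of mass, then $\int_Af\le\int_Bf$.
\end{enumerate}
For concave $f$, the inequalities are reversed.
\end{lemma}

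\begin{proof}
In (a), write $A=R\cap[a,b]$. Subtracting an affine function from $f$ affects none of the comparisons, so assume that $f(a)=f(b)=0$. Then $f\le0$ on $[a,b]$ and $f\ge0$ elsewhere, which gives (b). It also gives $(z-1_A)f\ge0$ on $R$, and hence the first inequality in (a). The second follows by applying the first to $1-z$. The last claim in (a) is the case $z\equiv\lambda$.
\end{proof}

The \emph{rings mechanism} on $\Ld$ has three stages.\footnote{The third stage adapts to convex and concave densities an idea that \citet{bst} use for monotone piecewise constant ones: agents take, in turn, the least attractive fair share of what remains. The first two stages allow the shape of a density to vary along the cake and to be private information.}

\begin{enumerate}[leftmargin=*]
\item \emph{Cells.} Before any report is made, divide the cake into $\lceil1/\delta\rceil$ equal cells. Every density in $\Ld$ is concave or convex on each cell; we count affine densities as concave. Each cell $I$ is shared among the $m$ agents who report a positive value for it. If $m=0$, it goes to agent~1.

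\item \emph{Pools.} Let $C_j$ be the interval of length $j|I|/m$ with the same centre as $I$. If $c$ of the $m$ reports are concave on $I$, their authors form the concave pool, which receives $C_c$. The other $m-c$ agents form the convex pool, which receives $I\setminus C_c$.

\item \emph{Turns.} The members of a pool are served in order of their indices. At an agent's turn, let $R$ be what remains of the pool's cake, and let $q$ be the number of members not yet served, herself included. Split $I$ into segments at the kinks reported by her and by her predecessors in the pool. For each segment $S$ with $|R\cap S|>0$, she receives a $\frac1q$-share of $R\cap S$. The share is outer in the concave pool and inner in the convex pool.
\end{enumerate}

\begin{proposition}\label{prop:rings}
For all $n$ and $\delta>0$, the rings mechanism is truthful and envy-free on $\Ld$, and a variant of it is truthful and envy-free on $\Cd$. In particular, for every $K$ there is a truthful and envy-free mechanism on $\SK$ that uses $2n$ queries and $O(n\sqrt K+n^2)$ cuts.
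\end{proposition}

\begin{proof}
Utilities add across cells, so it suffices to prove both properties within one cell $I$. An agent who does not value $I$ can neither envy nor gain there. Summing over segments, each agent receives a $\frac1q$-share of the remainder that she faces. By induction, each of the $m$ pieces has length $|I|/m$ and the same centre as $I$. We use two facts about a turn with remainder $R$.
\begin{enumerate}[label=(\roman*)]
\item A density that is affine on every segment values the piece taken at exactly $1/q$ of $R$. This applies to the reports of the taker and of her predecessors.
\item A density with the shape of the pool, concave or convex, values the piece taken at no more than $1/q$ of $R$. This is Lemma~\ref{lem:convex}(a).
\end{enumerate}

First, we prove envy-freeness. Fix a member $i$ of a pool and follow the ratio $V_i(R)/q$ through the turns. Before her turn, by (ii), each piece taken is worth at most the current ratio, so the ratio does not fall. From her turn on, by (i), each piece taken is worth exactly the current ratio, so the ratio stays constant. Thus she envies nobody in her pool. Lemma~\ref{lem:convex}(b), with $[a,b]=C_c$, shows that she envies nobody in the other pool.

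Second, we prove truthfulness. Fix the other reports and an agent $i$ with $V_i(I)>0$. If she reports no value for $I$, she gets nothing, unless nobody else wants $I$, in which case honesty gives her all of it. All of her other reports lead to the same $m$. If she lies but stays in her true pool, then $R$ and $q$ at her turn are unchanged. She obtains at most $V_i(R)/q$ by (ii), whereas honesty gives her exactly that by (i).

It remains to consider a change of pool. Let $c$ be the number of \emph{other} agents in the concave pool, and consider the ring $Q\coloneqq C_{c+1}\setminus C_c$. Any piece $A$ that $i$ can obtain in the concave pool is a $\frac1{c+1}$-share of $C_{c+1}$, and $Q$ is an outer share of this kind. Any piece $B$ that she can obtain in the convex pool is a $\frac1{m-c}$-share of $I\setminus C_c$, and $Q$ is an inner share of this kind. By Lemma~\ref{lem:convex}(a),
\[
\int_Af\le\int_Qf\le\int_Bf\qquad\text{for every convex } f,
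\]
and the reverse holds for concave $f$. Hence joining the wrong pool never pays.

For $\Cd$, replace ``affine'', ``concave'', ``convex'' and ``kink'' by ``constant'', ``non-increasing'', ``non-decreasing'' and ``jump''. A $\lambda$-share then only needs to have the right length. Take the inner share to be the leftmost one, the outer share to be the rightmost one, and $C_j$ to be the leftmost subinterval of $I$ of length $j|I|/m$. Lemma~\ref{lem:convex} holds with $a$ equal to the left end of $I$, as one sees by subtracting the constant $f(b)$. The argument above then applies without further change.

Finally, on $\SK$ take $\delta=1/\sqrt K$. There are at most $3n$ kinks, so each agent faces at most $\lceil\sqrt K\rceil+3n$ segments in total. Her share requires at most two further cuts in each.
\end{proof}

Truthfulness is obtained here at almost no cost relative to MWW. Let $n(x)$ be the number of agents with positive density at $x$. MWW gives agent $i$ the utility $\int v_i(x)/n(x)\,dx$. The rings mechanism gives her at least $V_i(I)/m$ in each cell that she values. On $\SK$, we have $n(x)=m$ throughout the interior of all but at most $2n$ cells, and densities are at most $1+K$. So she falls short of her MWW utility by at most $2n(1+K)\delta$, which the designer can make arbitrarily small by choosing a finer grid.

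We now turn to arbitrary randomized mechanisms. It is easy to imitate a fractional allocation by cutting the cake finely, but this gives only approximate truthfulness: an agent may gain slightly by misplacing her kinks. Our second Proposition removes such gains entirely.

\begin{proposition}\label{prop:derand}
Let $y$ be a truthful fractional mechanism on $\Rd$, and let $\varepsilon\in(0,1)$. There is a deterministic truthful mechanism $X$ on $\Rd$ such that
\[
V_i(X_i(v))\ \ge\ (1-\varepsilon)\ip{v_i}{y_i(v)}+\frac{\varepsilon}{n}\qquad\text{for all } i \text{ and } v .
\]
In particular, $X$ is proportional if $y$ is. Moreover, $X$ is envy-free if $y$ is.
\end{proposition}

We begin with two observations. First, let $D$ have a Lipschitz derivative, with $D=D'=0$ at $0$ and at $1$. If $s\in\Rd$ has kinks $b_j$ of sizes $\kappa_j$, then integration by parts gives
\begin{equation}\label{eq:parts}
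\ip{s}{D''}=\sum_j\kappa_jD(b_j),\qquad\text{and so}\qquad|\ip{s}{D''}|\le\delta^{-2}\max|D| .
\end{equation}

Second, say that $s,v\in\Rd$ are \emph{$d$-close} if they have equally many kinks and, for each $j$, their $j$-th kinks have the same sign and are less than $d$ apart. We call two such kinks \emph{partners}. Each $v\in\Rd$ can be written uniquely as $a+a'x+\sum_j\kappa_j\max\{0,x-b_j\}$ with $b_1<b_2<\cdots$. The parameters range over a finite disjoint union of compact sets, one for each sequence of signs. The map from parameters to $L^2[0,1]$ is continuous and injective, so its inverse is uniformly continuous. Therefore $\Rd$ is uniformly bounded, and for each $d>0$ there is $\sigma(d)>0$ such that
\begin{equation}\label{eq:close}
\|s-v\|\ge\sigma(d)\quad\text{whenever } s,v\in\Rd\text{ are not $d$-close.}
\end{equation}

By \eqref{eq:parts}, the gain from displacing a kink by $d$ can be of order $d^2$, however finely we cut. We can prevent this gain by giving an agent the cake around her concave kinks, and giving someone else the cake around her convex kinks. That remedy fails when two densities \emph{share} a kink, meaning that they have kinks of the same sign at the same point. The next Lemma provides a trade between two agents under which a lie that creates a shared kink costs an amount of the larger order $d^2\log(1/|d|)$.

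\begin{lemma}\label{lem:trade}
There are $\rho>0$ and uniformly bounded functions $T(v,t)$ on the cake, for $v,t\in\Rd$, such that $T(v,t)=-T(t,v)$ and the loss
\[
\Lambda(s,v;t)\coloneqq\ip{s}{T(s,t)-T(v,t)}
\]
has the following properties for all $s,v,t\in\Rd$.
\begin{enumerate}[label=(\alph*)]
\item $\Lambda(s,v;t)\ge\frac14\|s-v\|^2$.
\item If $s$ and $v$ are $\frac\rho2$-close, then
$\Lambda(s,v;t)\ge\sum_b\frac12|\kappa_b|\,d_b^2\log\frac{\rho}{2|d_b|}$.
\end{enumerate}
The sum in (b) is over the kinks $b$ shared by $v$ and $t$. The partner of $b$ in $s$ lies at $b+d_b$ and has size $\kappa_b$, and terms with $d_b=0$ are zero.
\end{lemma}

\begin{proof}
Fix an odd $C^2$ function $H$ that vanishes outside $[-1,1]$, is positive on $(0,1)$, and satisfies $H(x)=x$ for $|x|\le\frac12$. Choose $\rho\in(0,\delta/8]$ with
\begin{equation}\label{eq:rho}
2\rho\max|H|/\delta\le\tfrac14\sigma(\delta/2)^2 .
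\end{equation}
A \emph{window} is an interval $(\theta-w,\theta+w)$ with $\theta\in[\delta,1-\delta]$ and $0<w<\rho$. It contains at most one kink of each density. Let $g_{\theta,w}(x)\coloneqq w^{-1}H''((x-\theta)/w)$. By \eqref{eq:parts},
\begin{equation}\label{eq:window}
\ip{s}{g_{\theta,w}}=\kappa\,w\,H\big((b-\theta)/w\big)
\end{equation}
if $s$ has a kink $b$ of size $\kappa$ in the window, and $\ip{s}{g_{\theta,w}}=0$ otherwise.

Call the window \emph{active} for $(v,t)$ if it contains a kink of $v$ and a kink of $t$ that have the same sign and lie strictly on opposite sides of $\theta$. In that case $\ip{v}{g_{\theta,w}}$ and $\ip{t}{g_{\theta,w}}$ have opposite signs. Define\footnote{The part of $T$ other than $B$ is a difference of quadratic scoring rules \citep{brier}. See \citet{fwvp} for the use of scoring rules in dividing homogeneous goods.}
\begin{align*}
B(v,t)&\coloneqq\iint_{\text{active for }(v,t)}\sgn\ip{v}{g_{\theta,w}}\;g_{\theta,w}\;d\theta\,\frac{dw}{w},\\
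T(v,t)&\coloneqq\big(v-\tfrac12\|v\|^2\big)-\big(t-\tfrac12\|t\|^2\big)+B(v,t).
\end{align*}
Both are antisymmetric in $(v,t)$.

To bound $B(v,t)$ at a point $x$, note that only kinks within $2\rho$ of $x$ matter, and each density has at most one of these. If there is an active window containing $x$, the two kinks are at some distance $d>0$. Every such window has $\theta$ between them and $w>d/2$. So the integral converges absolutely, and
\[
|B(v,t)(x)|\le d\,\max|H''|\int_{d/2}^\infty\frac{dw}{w^2}=2\max|H''| .
\]
Thus $T$ is uniformly bounded. Since $\int s=1$, we have
\[
\Lambda(s,v;t)=\tfrac12\|s-v\|^2+\beta,\qquad\text{where }\beta\coloneqq\ip{s}{B(s,t)-B(v,t)} .
\]
By \eqref{eq:window}, $|\beta|\le2\rho\max|H|/\delta$. If $s$ and $v$ are not $\frac\delta2$-close, then (a) follows from \eqref{eq:close} and \eqref{eq:rho}.

Suppose that they are $\frac\delta2$-close. Writing $g=g_{\theta,w}$, a window contributes to $\beta$ the integrand
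\[
|\ip{s}{g}|\cdot1_{\{\text{active for }(s,t)\}}-\sgn\ip{v}{g}\,\ip{s}{g}\cdot1_{\{\text{active for }(v,t)\}} .
\]
We claim that it is never negative. If the subtracted term is positive, then both $s$ and $v$ have a kink in the window. These kinks are less than $\delta/4$ apart, so they are partners and have the same sign. By \eqref{eq:window}, they lie on the same side of $\theta$. The window is then active for $(s,t)$ as well, and the two terms cancel. This proves the claim, and with it (a).

For (b), let $b$ be shared by $v$ and $t$. Consider the windows with $\theta$ strictly between $b$ and $b+d_b$ and with $2|d_b|\le w<\rho$. They are active for $(s,t)$ and not for $(v,t)$. On them, $|\ip{s}{g}|=|\kappa_b|\,|b+d_b-\theta|$, so they contribute $\frac12|\kappa_b|d_b^2\log\frac{\rho}{2|d_b|}$ to $\beta$. Different kinks give disjoint sets of windows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:derand}]
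\emph{Step 1: making lies costly.} Define
\[
\hat y_i(v)\coloneqq(1-\varepsilon)y_i(v)+\frac\varepsilon n+\alpha\sum_{j\in N}T(v_i,v_j),
\]
where $\alpha>0$ is so small that $\hat y_i\ge\varepsilon/(2n)$ at every profile. By antisymmetry, $T(t,t)=0$ and $\sum_i\hat y_i=1$. The trades hurt nobody, because $\ip{v_i}{T(v_i,v_j)}=\Lambda(v_i,v_j;v_j)\ge0$. They create no envy, because
\[
\Big\langle v_i,\ \sum_{j\in N}T(v_i,v_j)-\sum_{j\in N}T(v_k,v_j)\Big\rangle=\sum_{j\in N}\Lambda(v_i,v_k;v_j)\ge0 .
\]
So $\hat y$ meets the required utility bound, and it is envy-free if $y$ is.

Now fix a profile of reports $v$. Since $y$ is truthful, the loss of an agent $i$ who has true density $s$ and reports $v_i$ satisfies
\begin{equation}\label{eq:loss}
L_i(s)\coloneqq\ip{s}{\hat y_i(s,v_{-i})-\hat y_i(v)}\ \ge\ \alpha\sum_{j\ne i}\Lambda(s,v_i;v_j)\ \ge\ \frac\alpha4\|s-v_i\|^2 .
\end{equation}
We will construct an allocation $X=X(v)$ such that, for all $i,j\in N$ and $s\in\Rd$,
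\begin{equation}\label{eq:goal}
\ip{v_j}{1_{X_i}-\hat y_i(v)}=0\qquad\text{and}\qquad\ip{s}{1_{X_i}-\hat y_i(v)}\le L_i(s).
\end{equation}
Doing so at every profile proves the Proposition. The equalities carry the utility bound and envy-freeness over to $X$. Truthfulness follows from the inequality at $v$ and the equality at $(s,v_{-i})$, which give
\[
\int_{X_i(v)}s\le\ip{s}{\hat y_i(s,v_{-i})}=\int_{X_i(s,v_{-i})}s .
\]
In the remaining steps, all constants may depend on $v$, but not on $s$.

\emph{Step 2: assigning the cake around the kinks.} Let $Z$ be the set of points at which some report has a kink. Choose an \emph{owner} for each $b\in Z$ as follows. If some agents report a concave kink at $b$, pick one of them. Otherwise, pick an agent with no kink at $b$ if there is one, and any agent if there is not. Call a kink of $v_i$ \emph{shared} if $v_i$ shares it with the report of some other agent. Each agent then owns all of her unshared concave kinks and none of her unshared convex kinks.

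Choose $d\in(0,\rho/2)$ so small that $\alpha\log\frac{\rho}{2d}\ge2$ and the intervals $(b-d,b+d)$, $b\in Z$, are disjoint. Let $\chi_b$ be a smooth function with values in $[0,1]$ that is supported in $(b-d,b+d)$ and equals $1$ within $d/2$ of $b$. For $h\in(0,d/2)$, put
\[
E_{b,i}(x)\coloneqq\int_b^x(x-u)\,\hat y_i(u)\,1_{[b-h,b+h]}(u)\,du .
\]
This function is non-negative and vanishes at $b$ together with its derivative. Also $|E_{b,i}|\le h$ and $|E_{b,i}'|\le h$. On $(b-d,b+d)$, define
\[
D_i\coloneqq\begin{cases}\chi_b\sum_{j\ne i}E_{b,j}&\text{if $i$ owns $b$,}\\[2pt]-\chi_bE_{b,i}&\text{otherwise,}\end{cases}
\]
and let $D_i\coloneqq0$ outside these intervals. The functions $\tilde y_i\coloneqq\hat y_i+D_i''$ sum to $1$. They give all of $[b-h,b+h]$ to the owner of $b$, and they differ from $\hat y_i$ by $O(h)$ on the rest of the cake. For small $h$, therefore, $\tilde y$ is a fractional allocation with $\tilde y_i\ge\varepsilon/(4n)$ outside the intervals $[b-h,b+h]$. Since $D_i=0$ on $Z$, \eqref{eq:parts} gives $\ip{v_j}{\tilde y_i-\hat y_i}=0$. We claim that, for small $h$,
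\begin{equation}\label{eq:half}
\ip{s}{\tilde y_i-\hat y_i}\le\tfrac12L_i(s)\qquad\text{for all } i\in N \text{ and } s\in\Rd .
\end{equation}

If $s$ is not $d$-close to $v_i$, then $L_i(s)\ge\alpha\sigma(d)^2/4$. The left side of \eqref{eq:half} is $O(h)$ uniformly in $s$, by \eqref{eq:parts}. So one small value of $h$ works for all such $s$, and we fix it.

If $s$ is $d$-close to $v_i$, the left side equals $\sum_b\kappa_bD_i(b+d_b)$. Here $b$ runs over the kinks of $v_i$, and its partner in $s$ lies at $b+d_b$ and has size $\kappa_b$. An unshared kink contributes at most $0$, because near $b$ we have $D_i\ge0$ for the owner and $D_i\le0$ for everyone else. A shared kink contributes at most $\frac12|\kappa_b|d_b^2$, because $|D_i''|\le1$ and $D_i(b)=D_i'(b)=0$. On the other hand, \eqref{eq:loss}, Lemma~\ref{lem:trade}(b) and the choice of $d$ give $L_i(s)\ge\sum_{b\text{ shared}}|\kappa_b|d_b^2$. This proves \eqref{eq:half}.

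\emph{Step 3: cutting the rest.} Give each $[b-h,b+h]$ to its owner. Let $J$ be a connected component of what is left. Divide $J$ into an even number $M$ of equal subintervals, and let $z_i$ be the step function obtained by averaging $\tilde y_i$ over each of them. The errors $e_i\coloneqq\int_Jx(\tilde y_i-z_i)\,dx$ sum to zero and are $O(1/M)$. Let $\varphi$ be constant on each half of $J$, with $\int_J\varphi=0$ and $\int_Jx\varphi\,dx=1$. The step functions $z_i+e_i\varphi$ sum to $1$. They are non-negative for large $M$, because $z_i\ge\varepsilon/(4n)$. Divide each subinterval into $n$ rings symmetric about its midpoint, with lengths proportional to the values of these step functions, and give the $i$-th ring to agent $i$. This completes $X$.

By construction, $1_{X_i}-\tilde y_i$ integrates to zero against every affine function on each component $J$. Hence the function
\[
F_i(x)\coloneqq\int_0^x(x-u)\big(1_{X_i}(u)-\tilde y_i(u)\big)\,du
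\]
vanishes on every interval $[b-h,b+h]$, and $F_i=F_i'=0$ at $0$ and at $1$. Moreover $F_i'$, and therefore $F_i$, is uniformly $O(1/M)$.

By \eqref{eq:parts}, $\ip{s}{1_{X_i}-\tilde y_i}=0$ if $s$ is one of the reports or is $h$-close to $v_i$. For every other $s$, this quantity is $O(1/M)$ uniformly, while $L_i(s)\ge\alpha\sigma(h)^2/4$. For large $M$, then, $\ip{s}{1_{X_i}-\tilde y_i}\le\frac12L_i(s)$ for all $i$ and $s$. Together with Step~2, this gives \eqref{eq:goal}.
\end{proof}

Piecewise linearity cannot simply be dropped from Propositions~\ref{prop:rings} and~\ref{prop:derand}. Let $\|\cdot\|_{C^r}$ denote the largest absolute value of a function and of its first $r$ derivatives.

\begin{proposition}\label{prop:smooth}
Let $n=2$, let $v^0$ be a positive $C^\infty$ density, and fix an integer $r\ge0$ and $\varepsilon>0$. No deterministic mechanism is truthful and proportional on the $C^\infty$ densities $v$ with $\|v-v^0\|_{C^r}<\varepsilon$. This holds even if pieces may be arbitrary measurable sets and cake may be discarded.
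\end{proposition}

For example, take $v^0(x)=\frac56+x(1-x)$, $r=2$ and $\varepsilon=\frac12$. Every density in this domain is strictly concave, has a single interior peak, and has slope below $2$ in absolute value. The proof of \citet{bst} does not apply here, since it uses step densities with large jumps. Our argument is instead related to the analysis of bilateral trade by \citet{hr}.

\begin{proof}
Suppose that such a mechanism exists. The positive densities in the domain form a non-empty open subset $O$ of the complete metric space $\{v\in C^\infty[0,1]:\int v=1\}$. For $t\in O$, let $A(t)$ be the piece of agent~1 at the profile $(t,t)$. By proportionality, $\int_{A(t)}t=\frac12$ and agent~2 receives the complement, up to a null set. So $1_{A(t)}$ is not almost everywhere constant, and there is a smooth $f$ with $\int_0^1f=0$ and $\int_{A(t)}f>1$. By separability, $f$ can be taken from a fixed countable set. By the Baire category theorem, there is one such $f$ for which
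\[
O_f\coloneqq\Big\{t\in O:\int_{A(t)}f>1\Big\}
\]
is dense in a non-empty open set $O'\subseteq O$.

Fix an integer $M>\int|f|$. Choose $t_0\in O'$ and $\eta>0$ such that $t_a\coloneqq t_0+a\eta f\in O'$ for $a=0,\dots,M$. For each $a$, take a sequence $t_a^\nu\in O_f$ converging to $t_a$. Along a subsequence, for all $a,b$, the indicators of the two pieces at $(t_a^\nu,t_b^\nu)$ converge weakly in $L^2$. Their limits $z_1(a,b)$ and $z_2(a,b)$ are non-negative and sum to at most $1$. Proportionality and the incentive constraints among these profiles pass to the limit. At each $(a,b)$, put
\[
g_1\coloneqq\ip{t_a}{z_1}-\tfrac12,\quad g_2\coloneqq\ip{t_b}{z_2}-\tfrac12,\quad q_1\coloneqq\ip{f}{z_1},\quad q_2\coloneqq-\ip{f}{z_2}.
\]
Then $g_1,g_2\ge0$, and $q_1(a,a)=q_2(a,a)\ge1$. Since $\ip{t_b}{z_1+z_2}\le1$ and $\ip{t_a}{z_1+z_2}\le1$, we have
\begin{equation}\label{eq:feas}
g_1(a,b)+g_2(a,b)\le(a-b)\,\eta\,q_i(a,b)\qquad\text{for } i=1,2 .
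\end{equation}
Truthfulness gives
\[
g_1(a+1,b)\ge g_1(a,b)+\eta q_1(a,b),\qquad g_2(a,b-1)\ge g_2(a,b)+\eta q_2(a,b).
\]

We show by induction on $m=a-b\ge0$ that $q_1(a,b)$ and $q_2(a,b)$ are at least $m+1$. This holds for $m=0$. For $m\ge1$, add up the first incentive constraint from $(b,b)$ to $(a,b)$, and the second from $(a,a)$ to $(a,b)$. Both $g_1(a,b)$ and $g_2(a,b)$ are then at least $\eta(1+\dots+m)$, and \eqref{eq:feas} completes the induction. It follows that $q_1(M,0)>M>\int|f|$, which is impossible.
\end{proof}

\section{A truthful mechanism with bounded welfare losses}

We next ask how efficient a truthful and fair mechanism can be. With a common slope, the leftmost leaves mechanism of \citet{bko} is proportional and Pareto optimal. Their characterization of Pareto optimality implies that truthfulness cannot be added to these properties.\footnote{For similar conclusions on other domains, see \citet{ay}, \citet{bst} and \citet{bk}.}

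\begin{proposition}\label{prop:po}
Let $n=2$ and $k>4$. On the single-peaked densities with slope $k$ and peak in a given neighbourhood of $\frac12$, no mechanism is truthful, proportional and Pareto optimal.
\end{proposition}

\begin{proof}
Let $p=\frac12$ and let $\eta>0$ be small. The triangles below lie inside the cake and have height $\sqrt k$. By Proposition~2 of \citet{bko}, a Pareto optimal allocation cuts the desired part of the cake once and gives the left side to the agent with the smaller peak.

Suppose that the true peaks are $(p,p+3\eta)$. If agent~1 reports $p+2\eta$, proportionality gives her the whole left half of the reported triangle. This is worth $\frac12+2\eta\sqrt k-O(\eta^2)$ to her. Agent~2 secures the same amount by reporting $p+\eta$. Truthfulness therefore requires a total utility of at least $1+4\eta\sqrt k-O(\eta^2)$. But no allocation yields more than $\int\max\{v_1,v_2\}\le1+3\eta\sqrt k$.
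\end{proof}

We therefore aim at a fixed fraction of a fair and efficient benchmark. For a group $G\subseteq N$, let $z^G$ be a fractional allocation among $G$ that maximizes the product of utilities. One exists by weak compactness, and we select it using only the reports of $G$. Let $W(G)$ be the maximal product, with $W(\emptyset)\coloneqq1$. The utilities $u_i^G\coloneqq\ip{v_i}{z_i^G}$ are unique, by strict concavity of the logarithm, and they are also attained by a measurable partition \citep{dww}. This \emph{Nash allocation} is envy-free and Pareto optimal. It is also population monotonic, that is, $u_i^G\ge u_i^N$ for all $i\in G$ \citep{weller,shs}.

We build our mechanism in three stages.

\begin{enumerate}[leftmargin=*]
\item \emph{Partial allocation.} Following \citet{cgg}, each $i\in G$ receives $\pi_i^G\coloneqq\phi_i^Gz_i^G$, where
\[
\phi_i^G\coloneqq\frac{\prod_{j\in G\setminus i}u_j^G}{W(G\setminus i)}\le1 .
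\]

\item \emph{Residual claimant.} Choose one agent uniformly at random. Run partial allocation among the others, and give her what they leave.\footnote{Passing the surplus to a randomly excluded agent is a known way of balancing the budget in mechanisms with money \citep{faltings}. Here it also turns out to yield proportionality.} This defines the fractional mechanism
\[
y_i\coloneqq\frac1n\Big(1-\sum_{j\ne i}\pi_j^{N\setminus i}+\sum_{j\ne i}\pi_i^{N\setminus j}\Big).
\]

\item \emph{Removal of the lottery.} Apply Proposition~\ref{prop:derand} to $y$.
\end{enumerate}

We call the result the \emph{residual claimant mechanism} (RC). Let $c_2\coloneqq\frac12$ and $c_n\coloneqq\frac{n-1}{n}\big(\frac{n-2}{n-1}\big)^{n-2}$ for $n\ge3$.

\begin{proposition}\label{prop:nash}
For all $n$, $\delta>0$ and $\varepsilon\in(0,1)$, RC is a deterministic, truthful and proportional mechanism on $\Rd$. It gives each agent $i$ a utility of at least $(1-\varepsilon)c_nu_i^N$, where $c_n\ge\frac13$ and $c_n\to1/e$.
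\end{proposition}

\begin{proof}
By Proposition~\ref{prop:derand}, it suffices to show that $y$ is truthful and proportional and that $\ip{v_i}{y_i}\ge c_nu_i^N$. For $j\in G$ and any density $s$, let $W(G\setminus j;s)$ be the maximal product when $j$ is replaced by an agent with density $s$. The allocation $z^G$ is feasible for this new group, so
\begin{equation}\label{eq:pa}
\ip{s}{\pi_j^G}=\frac{\ip{s}{z_j^G}\prod_{k\in G\setminus j}u_k^G}{W(G\setminus j)}\le\frac{W(G\setminus j;s)}{W(G\setminus j)},
\end{equation}
with equality if $s=v_j$. The right side does not depend on the report of $j$. So partial allocation is truthful, as \citet{cgg} showed. Since $\pi_j^{N\setminus i}$ does not depend on the report of $i$, the mechanism $y$ is truthful too.

Next, apply \eqref{eq:pa} with $G=N\setminus i$ and $s=v_i$. It gives
\[
\ip{v_i}{\pi_j^{N\setminus i}}\le\frac{W(N\setminus j)}{W(N\setminus\{i,j\})}=\ip{v_i}{\pi_i^{N\setminus j}} .
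\]
In words, what $j$ takes when $i$ is the claimant is worth no more to $i$ than what $i$ takes when $j$ is the claimant. Summing over $j\ne i$ gives $\ip{v_i}{y_i}\ge1/n$.

Finally, let $i\in G$ and $|G|=m\ge2$. The first-order condition for $z^G$ states that $\sum_{j\in G}\ip{v_j}{z_j}/u_j^G\le m$ for every fractional allocation $z$ among $G$. Take $z=z^{G\setminus i}$, with $z_i=0$. The inequality of arithmetic and geometric means gives $\phi_i^G\ge(\frac{m-1}{m})^{m-1}$. For $m=1$ we have $\phi_i^G=1$. Using $m=n-1$ and population monotonicity,
\[
\ip{v_i}{y_i}\ge\frac1n\sum_{j\ne i}\phi_i^{N\setminus j}u_i^{N\setminus j}\ge c_nu_i^N .
\]
Clearly $c_n\to1/e$. For $n\ge11$ we have $c_n\ge\frac{10}{11e}>\frac13$. For $n\le10$, direct calculation gives $c_n\ge\frac13$, with equality at $n=3$ and $n=4$.
\end{proof}

Table~\ref{tab:summary} compares our two mechanisms with the envy-free ones previously proposed for single-peaked preferences.

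\begin{table}[h!]
\centering\small
\caption{Guarantees of four deterministic mechanisms that allocate the whole cake.}
\label{tab:summary}
\begin{tabular}{lcccl}
\toprule
&Domain&Truthful&Fairness&Utility of agent $i$\\
\midrule
Wang--Wu&Single-peaked&No&EF&$1/n$\\
MWW&Single-peaked&No&EF&$\int v_i(x)/n(x)\,dx$\\
Rings (fine grid)&$\SK$&Yes&EF&$\ge\text{MWW}-\varepsilon$\\
RC&$\Rd$&Yes&Proportional&$\ge(1-\varepsilon)u_i^N/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

With triangular densities of bounded slope, a cake can be divided truthfully and without envy, using neither lotteries nor disposal. On $\Rd$, every truthful lottery has a deterministic substitute that is almost as good. Three questions remain open. First, can the bound on the slope be removed for triangles? For piecewise constant densities, the theorem of \citet{bst} shows that $\delta$ cannot be removed. Second, how many cuts does Proposition~\ref{prop:derand} need? Our construction uses finitely many at each profile, but gives no uniform bound. Third, can the mechanism of Proposition~\ref{prop:nash} be made envy-free while still allocating the whole cake and keeping a constant guarantee for every agent?

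\end{document}
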